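# The Price of Stability in Nonlinear Performative Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

When deployed predictions change the data, one would like retraining to reach the same accurate model from every starting point. Existing guarantees of this kind need convex model classes, control of loss gradients, or a special form of feedback. We assume only that prediction errors change by at most $\varepsilon$ times the change in the deployed predictor, and we study the smallest excess risk at which global convergence is possible. We call this quantity the price of stability. For an arbitrary bounded, possibly nonconvex, model class, we show that the price is at most three times an average online regret of the class at horizon $1/\varepsilon$, and that this bound is attained with linear convergence. Our lower bounds hold for all deterministic procedures, with unlimited memory and computation. They show that the price has order $R\sqrt\varepsilon$ for maximum margin kernel classifiers of norm $R$, order $\sqrt\varepsilon$ up to logarithms for norm-bounded deep networks, and order $\varepsilon^{\min\{1,\beta/p\}}$ for $\beta$-smooth functions of $p\ne\beta$ variables. We further prove that regularization can stabilize a class if and only if the class is online learnable. Statistical learnability is not enough: for one class of VC dimension at most 15, no stable procedure improves on guessing in the worst case, at any $\varepsilon>0$.

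**Keywords:** Performative Prediction, Performative Stability, Online Learnability, Maximum Margin

## 1. Introduction

In performative prediction [1], deploying a predictor $f$ produces a data distribution $\mathcal D(f)$. A bankruptcy score, for example, alters both the figures that companies report and their chance of failing. The learner responds by retraining, and a predictor is performatively stable when it is optimal for the data it produces.

The basic convergence theorems [1, 3] say that retraining is a contraction when the loss is smooth and strongly convex and $\mathcal D$ varies slowly. Their conclusion is global: there is one limit, cycles are impossible, and a temporary disturbance leaves no trace. Much less is known for nonlinear models. The results of [4, 5] allow a convex set of predictors, with a loss that is strongly convex in the prediction. For smooth nonconvex losses, [6] obtains approximate stationarity. Hardt [7] shows that regularization controls feedback of any strength when retraining is an affine map. Farina and Perdomo [8] need no assumption on $\mathcal D$, but their guarantee concerns a mixture of past models, which need not converge. Beyond the contractive regime, finding a single stable model is PPAD-hard [9].

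Zhong, Liu and Liu [2] proposed a different route. They suggest measuring distribution shift by the change in prediction errors, and securing convergence through a parameter that the user controls. They carry this out for kernel support vector machines (SVMs), with the condition $\varepsilon C<1$ on the balancing parameter $C$. Two questions remain. First, their formal sensitivity condition compares directional derivatives of the hinge risk, so it is open whether the errors alone suffice. Second, a constant predictor is always stable, so the real issue is how much accuracy stability must cost.

This paper addresses both questions for general model classes. Let $\pi(\varepsilon)$ be the least excess risk compatible with global convergence at sensitivity $\varepsilon$. Our contributions are the following.

- For every bounded class we construct a linearly convergent retraining rule with a user-controlled step, and prove that $\pi(\varepsilon)$ is at most three times an average online regret at horizon $1/\varepsilon$ (Theorem 2.1). The class need not be convex or parametrized, and the loss need not be smooth or strongly convex.
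- We prove lower bounds against procedures with arbitrary memory. They determine $\pi(\varepsilon)$ for kernel classes, smooth functions and, up to logarithms, deep networks (Table 1).
- For the hinge loss, ordinary SVM retraining with $C>1$ can cycle at every $\varepsilon>0$. Two modifications, both based on convex optimization, converge at the optimal price $R\sqrt\varepsilon$ (Theorems 2.4 and 3.2).
- Finite VC dimension does not make a class stabilizable (Theorem 3.3). Regularization stabilizes exactly the online learnable classes (Theorem 3.4).

Several tools come from elsewhere. Our distance between distributions is the discrepancy of [10]. The main rule tilts the normalized maximum likelihood forecaster of [11, 12] by the current risk. Predicting with a difference of optimal values appears in [13], and hierarchical exponential weights in [14]. The relation between stability, regularization and regret is studied in [15–17]. The closest learning-theoretic results are those of Dagan and Feldman [18], who show that every VC class has a learner whose predictions are insensitive to replacing one example. Our hypercube lower bound resembles theirs. Insensitivity in discrepancy is a stronger demand, and Theorem 3.3 shows that it has a different answer.

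Section 2 gives the retraining rules, Section 3 evaluates their optimality, and Section 4 concludes.

## 2. Nonlinear Performative Prediction via Online Learning

In this section, we define the price of stability and reduce it to a Lipschitz property of learning rules. We then construct such rules, analyze them with finite samples, and specialize to maximum margin classifiers.

### 2.1. Problem Statement

Let $X$ be a separable metric space and let $Y\subset\mathbb R$ be compact. The loss $\ell(a,y)$ is continuous, and it is convex and 1-Lipschitz in the prediction $a$. The model class $F$ is a nonempty equicontinuous set of functions $X\to[-M,M]$, with $M>0$. Equicontinuity only serves to settle continuity and measurability, and it is automatic when $X$ is countable and discrete.

A *predictor* is any bounded continuous function on $X$. It need not belong to $F$. Its risk and excess risk under a distribution $P$ are
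$$L_P(f)=\mathbb E_P\,\ell(f(x),y),\qquad \mathcal E_P(f)=L_P(f)-\inf_{h\in F}L_P(h).$$
By *classification* we mean $Y=\{\pm1\}$, $M=1$ and $\ell(a,y)=|a-y|$. For $|a|\le1$ this loss equals the hinge loss $1-ya$, which is twice the error probability of a random label with mean $a$.

A *procedure* maps each finite sequence of distributions $(P_1,\dots,P_t)$ to a predictor $f_t$. A run starts from an arbitrary finite sequence, which represents the past, and continues with $P_{t+1}=\mathcal D(f_t)$. A *rule* is a procedure of the form $f_t=A(P_t)$. Repeated risk minimization is an example of a rule.

### 2.2. Definition of $\varepsilon$-sensitivity and the Price of Stability

Write
$$\operatorname{disc}(P,Q)=\sup_{h\in F}|L_P(h)-L_Q(h)|.$$

**Definition 2.1** ($\varepsilon$-sensitivity). A map $\mathcal D$ from predictors to distributions is $\varepsilon$-sensitive if, for all $f$ and $f'$,
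$$\operatorname{disc}(\mathcal D(f),\mathcal D(f'))\le\varepsilon\|f-f'\|_\infty .$$

Discrepancy is at most a constant times total variation distance. It is also at most a constant times Wasserstein distance when the losses are uniformly Lipschitz in the data. The supremum norm dominates every average distance between predictions. Definition 2.1 is therefore a weak requirement, and it allows both features and labels to move.

**Definition 2.2** (Price of stability). A procedure is $\varepsilon$-stable if, for each $\varepsilon$-sensitive $\mathcal D$, all of its runs converge uniformly to the same predictor $f_{\mathcal D}$. Its cost is $\sup_{\mathcal D}\mathcal E_{\mathcal D(f_{\mathcal D})}(f_{\mathcal D})$. The price $\pi(\varepsilon)$ is the infimum of the costs of $\varepsilon$-stable procedures.

Cost $\delta$ means that the limit is $\delta$-performatively stable in the usual sense [8]. Independence from the past is the property that contraction theorems deliver, and it is essential to the question. A learner who trains once on $\mathcal D(0)$ and then freezes has excess risk at most $2M\varepsilon$, but never recovers from a corrupted training round.

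Call a rule *$K$-Lipschitz* if $\|A(P)-A(Q)\|_\infty\le K\operatorname{disc}(P,Q)$ for all $P,Q$. Call it *$\delta$-accurate* if $\mathcal E_P(A(P))\le\delta$ for all $P$.

**Lemma 2.1.**

1. If $\eta>\varepsilon$, a $(1/\eta)$-Lipschitz, $\delta$-accurate rule is $\varepsilon$-stable with cost at most $\delta$. Each round shrinks $\|f_t-f_{\mathcal D}\|_\infty$ by a factor of at most $\varepsilon/\eta$.
2. If some $\varepsilon$-stable procedure has cost at most $\delta$, then some rule is $(1/\varepsilon)$-Lipschitz and $\delta$-accurate.
3. A rule that is not $(1/\varepsilon)$-Lipschitz has a cycle of length two under some $\varepsilon$-sensitive map.

**Proof.** Part 1 is Banach's theorem for $A\circ\mathcal D$.

For part 2, let $A(P)$ be the limit of the procedure under the constant map $P$. This rule is $\delta$-accurate. Suppose that
$$\varepsilon|A(P)(x)-A(Q)(x)|>\operatorname{disc}(P,Q)$$
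for some $P,Q,x$. There is then a function $\omega:\mathbb R\to[0,1]$ that equals 0 near $A(P)(x)$, equals 1 near $A(Q)(x)$, and satisfies $\operatorname{Lip}(\omega)\operatorname{disc}(P,Q)\le\varepsilon$. The map
$$\mathcal D(f)=(1-\omega(f(x)))P+\omega(f(x))Q$$
is $\varepsilon$-sensitive. On all sufficiently long sequences $(P,\dots,P)$, the output $f$ of the procedure has $\omega(f(x))=0$. A run started from such a sequence sees $P$ forever and converges to $A(P)$. Likewise, another run converges to $A(Q)\neq A(P)$, a contradiction.

For part 3, use the same construction with $1-\omega$ in place of $\omega$. The rule then alternates between $A(P)$ and $A(Q)$. ∎

By part 3, the lower bounds below also apply to rules that are only required to converge, with no uniqueness of the limit.

### 2.3. Performative Stability for Arbitrary Model Classes

Let $\ell_\infty(F)$ be the space of bounded functions on $F$. We regard $L_P$ and the evaluations $e_x(f)=f(x)$ as elements of this space. Fix $B\ge M$ and put $p_x^\pm=(1\pm e_x/B)/2$. For $u\ge0$ in $\ell_\infty(F)$, define
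$$Z_0(u)=\sup_F u,\qquad Z_{k+1}(u)=\sup_{x\in X}\big[Z_k(up_x^+)+Z_k(up_x^-)\big].\tag{1}$$
The number $\log Z_n(1)$ is the minimax regret of $n$ rounds of online forecasting under logarithmic loss, against the forecasts $p_x^\pm(f)$ [12]. Our proofs use only recursion (1). Set
$$V_n=\inf_{B\ge M}\frac Bn\log Z_n(1),\qquad r_n=\sup_{x_1,\dots,x_n}\mathbb E\sup_{f\in F}\frac1n\sum_{t=1}^n\xi_tf(x_t).$$
Here the $\xi_t$ are independent uniform signs, and $x_t$ may depend on $\xi_1,\dots,\xi_{t-1}$. Thus $r_n$ is the sequential Rademacher complexity. The class is online learnable under the absolute loss exactly when $r_n\to0$ [19].

Given $\eta>0$ and $n\ge1$, our rule is
$$A(P)(x)=\frac Bn\sum_{k=0}^{n-1}\frac{Z_k(up_x^+)-Z_k(up_x^-)}{Z_k(up_x^+)+Z_k(up_x^-)},\qquad u=\exp\Big(-\frac{L_P}{B\eta}\Big).\tag{2}$$

**Theorem 2.1.** Rule (2) is $(1/\eta)$-Lipschitz and $\delta$-accurate with
$$\delta=(2+\eta n)\frac Bn\log Z_n(1).$$
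Consequently, for $0<\varepsilon\le1$ and $n=\lfloor1/\varepsilon\rfloor$,
$$\pi(\varepsilon)\le3V_n\le3r_n .$$
If $F$ is $\{\pm1\}$-valued with Littlestone dimension $1\le d\le1/\varepsilon$, then $\pi(\varepsilon)\le6\varepsilon d\log\frac{e}{\varepsilon d}$.

The proof compares $A(P)$ with the mean of an ensemble of nearly optimal models. An *ensemble* is a positive linear functional $\rho$ on $\ell_\infty(F)$ with $\rho(1)=1$. Its *mean* is $m_\rho(x)=\rho(e_x)$. Jensen's inequality holds for ensembles by the supporting-line argument. The map $(x,y)\mapsto\ell(e_x,y)\in\ell_\infty(F)$ is bounded and continuous on a separable space. It is therefore Bochner integrable, and $\rho$ commutes with its integral. Hence
$$L_P(m_\rho)\le\rho(L_P).\tag{3}$$

**Proof.** By induction, each $Z_k$ is monotone, positively homogeneous and subadditive. Since $p_x^++p_x^-=1$,
$$\sup u\le Z_k(u)\le Z_k(up_x^+)+Z_k(up_x^-)\le Z_{k+1}(u)\le Z_{k+1}(1)\sup u.\tag{4}$$
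In particular, the denominators in (2) are positive. Each $Z_k$ is Lipschitz in the supremum norm, so $A(P)$ is continuous. Write $\lambda=B\eta$ and $g=L_P$, and write (2) as $A=\frac1n\sum_kA_k$.

*Step 1: the Lipschitz bound.* We have
$$A_k(P)(x)=B\tanh\Big(\tfrac12\log\frac{Z_k(up_x^+)}{Z_k(up_x^-)}\Big).$$
Changing $g$ by at most $t$ multiplies the numerator and the denominator by factors in $[e^{-t/\lambda},e^{t/\lambda}]$. So $A_k(P)(x)$ changes by at most $Bt/\lambda=t/\eta$. If the numerator or denominator vanishes, it vanishes for every $P$, and $A_k(P)(x)$ is constant in $P$.

*Step 2: an accurate ensemble.* Fix $P$. The functional $v\mapsto Z_k(\max\{v,0\})$ is sublinear. By the Hahn–Banach theorem, it dominates a linear functional $\nu_k$ with $\nu_k(u)=Z_k(u)$. For $v\ge0$ we have $\nu_k(-v)\le0$, so $\nu_k$ is positive. Thus $\rho_k(v)=\nu_k(uv)/Z_k(u)$ is an ensemble. For every $h\in\ell_\infty(F)$,
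$$Z_k(e^{-h/\lambda})\ge Z_k(u)\,\rho_k\big(e^{-(h-g)/\lambda}\big)\ge Z_k(u)\,e^{-\rho_k(h-g)/\lambda}.$$
Put $\rho=\frac1n\sum_{k<n}\rho_k$ and $\Psi(h)=-\frac\lambda n\sum_{k<n}\log Z_k(e^{-h/\lambda})$. Then
$$\Psi(h)\le\Psi(g)+\rho(h-g).\tag{5}$$
Taking $h=0$ and using (4), we obtain
$$\rho(g)\le\Psi(g)-\Psi(0)\le\inf g+\lambda\log Z_n(1).\tag{6}$$

*Step 3: the rule is uniformly close to the mean of $\rho$.* Let $q_k=Z_k(u)/Z_{k+1}(u)\in(0,1]$. For any $x$,
$$a^\pm:=\frac{Z_k(up_x^\pm)}{Z_k(up_x^+)+Z_k(up_x^-)}\ge\frac{\nu_k(up_x^\pm)}{Z_{k+1}(u)}=q_k\,\rho_k(p_x^\pm).$$
Both pairs $a^\pm$ and $\rho_k(p_x^\pm)$ sum to one, so $|a^+-\rho_k(p_x^+)|\le1-q_k\le\log(1/q_k)$. Moreover, $A_k(P)(x)=B(2a^+-1)$ and $m_{\rho_k}(x)=B(2\rho_k(p_x^+)-1)$. The logarithms telescope, and (4) gives
$$\|A(P)-m_\rho\|_\infty\le\frac{2B}n\log\frac{Z_n(u)}{Z_0(u)}\le\frac{2B}n\log Z_n(1).\tag{7}$$
Equations (3), (6) and (7) give the stated accuracy. Apply Lemma 2.1, let $\eta\downarrow\varepsilon$, and optimize over $B$. This proves $\pi(\varepsilon)\le3V_n$.

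*Step 4: bounds on $V_n$.* Let $U_0(h)=\sup h$ and $U_{k+1}(h)=\sup_x\mathbb E\,U_k(h+\xi e_x/B)$, so that $U_n(0)=nr_n/B$. We claim that
$$\log Z_k(e^h)\le U_k(h)+\frac{kM^2}{2B^2}.$$
This is clear for $k=0$. The inequality $1+t\le e^t$ gives $Z_{k+1}(e^h)\le\sup_x\mathbb E\,Z_k(e^{h+\xi e_x/B})$. The two values $U_k(h\pm e_x/B)$ differ by at most $2M/B$, and $\log\cosh t\le t^2/2$. This completes the induction. Hence $V_n\le r_n+M^2/(2B)$ for every $B\ge M$, and so $V_n\le r_n$.

Finally, let $F$ be $\{\pm1\}$-valued and take $B=M=1$. Then $Z_n(1)$ is the largest number of paths in an $X$-labeled binary tree of depth $n$ that are consistent with a member of $F$. The sequential Sauer lemma [20] bounds this number by $\sum_{j\le d}\binom nj\le(en/d)^d$. Since $1/(2\varepsilon)\le n\le1/\varepsilon$, the last claim follows. ∎

### 2.4. A Refinement for Smooth Model Classes

When $F$ has finite covers in the supremum norm, one can use a different temperature at each scale. Let $s_j=2^{1-j}M$, and let $N_j$ be the size of a smallest $s_j$-net $F_j\subset F$. Note that $N_0=1$.

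**Theorem 2.2.** For every $J\ge1$,
$$\pi(\varepsilon)\le s_J+4\varepsilon I^2,\qquad I=\sum_{j=1}^J\sqrt{s_j\log(2N_j)} .$$

**Proof.** Form a tree whose level $j$ is $F_j$ by joining each node to a nearest node of the preceding level. Delete nodes that have no descendant at level $J$. The leaves below a node of level $j-1$ lie within $4s_j$ of it.

Put $\lambda_j=4\eta I\sqrt{s_j/\log(2N_j)}$ and $g=L_P$. At a leaf $f$, set $G=g(f)$ and $A=f$. At a node of level $j-1$ with children $c$, set
$$G=-\lambda_j\log\sum_ce^{-G_c/\lambda_j},\qquad w_c=e^{(G-G_c)/\lambda_j},\qquad A=\sum_cw_cA_c .$$
The rule outputs $A$ at the root.

Differentiate with respect to $g$ in a direction of supremum norm one. Every node has $|G'|\le1$, and
$$A'(x)=\sum_cw_cA_c'(x)-\lambda_j^{-1}\operatorname{Cov}_w\big(A_c(x),G_c'\big).$$
The covariance is at most $4s_j$ in absolute value. The Lipschitz constant is therefore at most $\sum_j4s_j/\lambda_j=1/\eta$.

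For accuracy, $\sum_cw_cG_c=G-\lambda_j\sum_cw_c\log w_c\le G+\lambda_j\log N_j$. At the root, $G\le\inf g+s_J$. By (3), the excess risk is at most $s_J+\sum_j\lambda_j\log N_j\le s_J+4\eta I^2$. Let $\eta\downarrow\varepsilon$. ∎

### 2.5. Finite-Sample Analysis

Let $\widehat P_t$ be the empirical distribution of $N$ fresh samples from $\mathcal D(f_t)$. Let $\bar\ell$ bound $|\ell|$ on $[-M,M]\times Y$.

**Theorem 2.3.** Let $\mathcal D$ be $\varepsilon$-sensitive, and let $A$ be $(1/\eta)$-Lipschitz and $\delta$-accurate with $\eta>\varepsilon$. The iterates $f_{t+1}=A(\widehat P_t)$ satisfy
$$\mathbb E\|f_t-f_{\mathcal D}\|_\infty\le\Big(\frac\varepsilon\eta\Big)^t\|f_0-f_{\mathcal D}\|_\infty+\frac{4r_N+\bar\ell/\sqrt N}{\eta-\varepsilon},$$
and $\mathcal E_{\mathcal D(f_t)}(f_t)\le\delta+2\|f_t-f_{\mathcal D}\|_\infty$.

**Proof.** We have
$$\eta\|f_{t+1}-f_{\mathcal D}\|_\infty\le\operatorname{disc}(\widehat P_t,\mathcal D(f_t))+\varepsilon\|f_t-f_{\mathcal D}\|_\infty .$$
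Condition on $f_t$. Let $W=L_{\widehat P_t}-L_{\mathcal D(f_t)}$ and fix $h\in F$. Then
$$\sup|W|\le\sup(W-W(h))+\sup(W(h)-W)+|W(h)|.$$
By symmetrization and Rademacher contraction, each supremum on the right has expectation at most $2r_N$. The last term has expectation at most $\bar\ell/\sqrt N$. Iterating gives the first claim. For the second, $A(\mathcal D(f_t))$ has excess risk at most $\delta$ under $\mathcal D(f_t)$, and it lies within $2\|f_t-f_{\mathcal D}\|_\infty$ of $f_t$. ∎

The same rules cover the stateful setting [21], which [2] leaves for future work. Suppose $P_{t+1}=T(P_t,f_t)$, where in discrepancy $T$ is $\kappa$-Lipschitz in $P$, with $\kappa<1$, and $\varepsilon$-Lipschitz in $f$. Then $P\mapsto T(P,A(P))$ has Lipschitz constant at most $\kappa+\varepsilon/\eta$. The predictors converge to a common limit whenever $\eta>\varepsilon/(1-\kappa)$.

### 2.6. Algorithms for Maximum Margin Classifiers

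Rule (2) need not be efficiently computable. For the setting of [2], convex optimization is enough. Let $\ell(a,y)=(1-ya)_+$ with $y=\pm1$. Let $\phi$ be a continuous feature map into a Hilbert space with $\|\phi(x)\|\le1$. Write $f_w=\langle w,\phi(\cdot)\rangle$ and take $F=\{f_w:\|w\|\le R\}$.

**Algorithm 1 (secant SVM).** Set $C=R\sqrt{2/\eta}$. To predict at $x$, compute
$$\Phi_x(t)=\min_{\|w\|\le R}\Big[L_P(f_w)+\frac{\|w\|^2}{2C}+tf_w(x)\Big]$$
for $t=\pm\eta$, and output $(\Phi_x(\eta)-\Phi_x(-\eta))/(2\eta)$.

As in [2], one may instead insist on deploying an ordinary kernel machine and on measuring its change by $\|w-w'\|$. In this *parameter model*, procedures output vectors in the ball of radius $R$. Sensitivity means $\operatorname{disc}^*(\mathcal D(w),\mathcal D(w'))\le\varepsilon\|w-w'\|$, where
$$\operatorname{disc}^*(P,Q)=\sup_{w,\;b\in\mathbb R}\frac{|L_P(f_w+b)-L_Q(f_w+b)|}{1+(\|w\|+|b|)/R}$$
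and $w$ ranges over the whole Hilbert space. This condition also involves only prediction errors. Lemma 2.1 carries over, because the maps built in its proof depend on $w$ only through one value $f_w(x)$.

**Algorithm 2 (rounded SVM).** Let $k(u)$ be the probability density proportional to $(\sin(u/4)/u)^4$. Fix a real Schwartz function $\chi$ whose Fourier transform equals 1 on $[-2,2]$, and put
$$c_0=\iint(2+|t|+|u|)\,|\chi'(t)|\,k(u)\,dt\,du .$$
Set $s=R\sqrt\eta$ and $C=s/(c_0\eta)$. Output the minimizer over $\|w\|\le R$ of
$$\widetilde L_P(w)+\frac{\|w\|^2}{2C},\qquad\widetilde L_P(w)=\int L_P(f_w+su)\,k(u)\,du .$$

**Theorem 2.4.**

1. For all $C>1$, $R>1$ and $\varepsilon>0$, ordinary SVM retraining on the unit disk with the linear kernel cycles under some $\varepsilon$-sensitive map, in either model.
2. Algorithm 1 is $(1/\eta)$-Lipschitz and $R\sqrt{\eta/2}$-accurate. Hence $\pi(\varepsilon)\le R\sqrt{\varepsilon/2}$.
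3. For $\eta\le1$, Algorithm 2 satisfies $\|w_P-w_Q\|\le\operatorname{disc}^*(P,Q)/\eta$ and is $O(R\sqrt\eta)$-accurate, with an absolute constant. Hence, for $\varepsilon<1$, the price in the parameter model is $O(R\sqrt\varepsilon)$.

**Proof.** *Part 1.* Choose $0<a<1$ with $a^2C>1$ and $aR>1$, and let $t>0$ be small. Let $P$ be uniform on the points $(a,\pm t)$ and $Q$ uniform on $(a\pm t^3,\pm t)$, with all labels positive. The vectors $w_P=(1/a,0)$ and $w_Q=(1/a,-t^2/a)$ give margin exactly one to the two corresponding points. Each is a linear combination of those points, with coefficients tending to $1/(2a^2)\in(0,C/2)$ as $t\to0$. By the optimality conditions, they are the SVM solutions for small $t$. They differ by $t^2/a$, while both discrepancies are at most $Rt^3$. Lemma 2.1(3) applies.

*Part 2.* Replacing $P$ by $Q$ changes each $\Phi_x(\pm\eta)$ by at most $\operatorname{disc}(P,Q)$. This gives the Lipschitz bound. Let $w^*$ be the minimizer at $t=0$. Strong convexity gives
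$$-Ct^2/2\le\Phi_x(t)-\Phi_x(0)-tf_{w^*}(x)\le0 .$$
So the output is within $C\eta/4$ of $f_{w^*}$. Its excess risk is at most $R^2/(2C)+C\eta/4=R\sqrt{\eta/2}$.

*Part 3.* For $a\in\mathbb R$ and $|c|\le1$, let $q(t)=\int(a-ct-u)_+k(u)\,du$. This function grows at most linearly, and $q''(t)=c^2k(a-ct)$. The Fourier transform of $k$ is supported in $[-1,1]$, so the same holds for $q$ as a tempered distribution. Thus $q=q*\chi$, and $q'(0)=\int q(t)\chi'(-t)\,dt$.

For a unit vector $v$, the function $t\mapsto\widetilde L_P(w+stv)/s$ is an average of such functions $q$. Therefore
$$s\langle\nabla\widetilde L_P(w),v\rangle=\iint L_P(f_{w+stv}+su)\,\chi'(-t)\,k(u)\,dt\,du .$$
For $\|w\|\le R$ and $s\le R$, it follows that $\|\nabla\widetilde L_P(w)-\nabla\widetilde L_Q(w)\|\le c_0\operatorname{disc}^*(P,Q)/s$. Strong convexity now bounds $\|w_P-w_Q\|$ by $(Cc_0/s)\operatorname{disc}^*(P,Q)$, and $Cc_0/s=1/\eta$. The excess risk is at most $R^2/(2C)+2s\int|u|k(u)\,du=O(R\sqrt\eta)$. ∎

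Part 1 is in the spirit of the nonsmooth counterexample in [1]. It does not contradict the convergence theorem of [2], whose hypothesis controls derivatives.

## 3. Optimality Evaluations

In this section, we prove lower bounds and compare them with the guarantees above. By Lemma 2.1(2), it suffices to consider $(1/\varepsilon)$-Lipschitz rules.

### 3.1. Lower Bounds for All Procedures

Take the absolute loss, and assume that $Y$ contains $\pm M$ and the labels used below. Consider a finite regular graph. Give each edge $e$ an orientation, a point $x_e\in X$ and a level $c_e$, and fix $\gamma>0$. For a vertex $u$, the distribution $P_u$ draws an incident edge $e$ uniformly. It outputs $(x_e,c_e+\gamma)$ if $u$ is the tail of $e$, and $(x_e,c_e-\gamma)$ if $u$ is the head.

**Lemma 3.1.** Suppose that $\inf_FL_{P_u}=0$ for every $u$, and that $\operatorname{disc}(P_u,P_{u'})\le2\gamma/m$ for adjacent $u,u'$. Then
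$$\pi(\varepsilon)\ge\max\Big\{\frac\gamma4\min\{1,m\varepsilon\},\ \gamma\Big(1-\frac1{m\varepsilon}\Big)\Big\}.$$

**Proof.** Let $P_0$ put the labels $\pm M$ with equal probability on one point. Every predictor has risk at least $M$ under $P_0$, with equality on $F$. Fix $b\in[0,1]$ and a $(1/\varepsilon)$-Lipschitz rule, and let $A_u$ be its output on $bP_u+(1-b)P_0$. The excess risk of $A_u$ on this mixture is at least $bL_{P_u}(A_u)$.

For an edge $e$ from $u$ to $u'$,
$$\tfrac12|A_u(x_e)-c_e-\gamma|+\tfrac12|A_{u'}(x_e)-c_e+\gamma|\ge\gamma-\tfrac12\|A_u-A_{u'}\|_\infty\ge\gamma\Big(1-\frac b{m\varepsilon}\Big).$$
By regularity, the average of the left side over edges equals the average of $L_{P_u}(A_u)$ over vertices. So some mixture gives excess risk at least $b\gamma(1-b/(m\varepsilon))$. Take $b=\min\{1,m\varepsilon/2\}$ and $b=1$. ∎

Say that $F$ contains an *$(m,\gamma)$-cube* if there are points $x_i$ and levels $c_i$, for $i\le m$, such that every vector $(c_i\pm\gamma)_{i\le m}$ is the restriction of a member of $F$.

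**Theorem 3.1.** If $F$ contains an $(m,\gamma)$-cube, then $\pi(\varepsilon)\ge\frac\gamma4\min\{1,m\varepsilon\}$. For the absolute loss, the price is as shown in Table 1.

**Table 1.** The price of stability for $0<\varepsilon\le1/2$. In the first three rows, $Y=[-M,M]$.

| Model class | $\pi(\varepsilon)$ |
|---|---|
| Radius-$R$ ball of the linear or Gaussian kernel on the unit sphere of $\ell_2$ | $\Theta(R\sqrt\varepsilon)$ |
| Networks on $[-1,1]^p$ with $p\ge2/\varepsilon$, fixed depth, any width, activation that clips to $[-1,1]$, and incoming weights of $\ell_1$ norm at most a fixed $W\ge1$ | between $c\sqrt\varepsilon$ and $\sqrt\varepsilon\,\mathrm{polylog}(p)$ |
| Hölder ball of order $\beta$, or Sobolev ball of order $\beta>p/2$, on $[0,1]^p$, with fixed $\beta\ne p$ | $\Theta(\varepsilon^{\min\{1,\beta/p\}})$ |
| $\{\pm1\}$-valued classifiers with VC dimension $d_0$ and Littlestone dimension $1\le d\le1/\varepsilon$ | between $\varepsilon d_0/4$ and $6\varepsilon d\log\frac e{\varepsilon d}$ |

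**Proof.** Apply Lemma 3.1 to the hypercube $\{\pm1\}^m$. Orient each edge in direction $i$ from $+$ to $-$, and give it $x_i$ and $c_i$. Adjacent distributions differ by moving a label of mass $1/m$ through a distance $2\gamma$. This proves the first claim.

*Kernels.* On the unit sphere, the Gaussian kernel $e^{-\|x-x'\|^2/2}$ equals $e^{-1}e^{\langle x,x'\rangle}$. It dominates $e^{-1}\langle x,x'\rangle$ in the positive semidefinite order. So for both kernels, $F$ contains all linear functions with coefficient norm at most $R/2$. Orthonormal points give an $(m,R/(2\sqrt m))$-cube, and we take $m=\lceil1/\varepsilon\rceil$. The upper bound is Theorem 2.1 with $r_n\le\frac Rn\mathbb E\|\sum_t\xi_t\phi(x_t)\|\le R/\sqrt n$.

*Networks.* At depth $k$ we have $r_n\le c_{k,W}\log^{3k/2}(en)\sqrt{\log(2p)/n}$ [19], and Theorem 2.1 applies. The class contains all linear functions with $\|w\|_1\le1$. Let $m\in[1/\varepsilon,2/\varepsilon]$ be a power of two, and take as points the rows of an $m\times m$ Hadamard matrix $H$, padded with zeros. For $\sigma\in\{\pm1\}^m$, the vector $w=H^\top\sigma/m^{3/2}$ has $\|w\|_1\le1$ and $Hw=\sigma/\sqrt m$. This is an $(m,1/\sqrt m)$-cube.

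*Smooth functions.* These balls have $\log N_j=O(s_j^{-p/\beta})$ [22, 23]. In Theorem 2.2, let $J\to\infty$ if $\beta>p$. If $\beta<p$, then $I^2=O(s_J^{1-p/\beta})$, and we take $s_J\asymp\varepsilon^{\beta/p}$. Signed sums of $m$ disjoint smooth bumps of width of order $m^{-1/p}$ give $(m,cm^{-\beta/p})$-cubes. Take $m=1$ and $m=\lceil1/\varepsilon\rceil$.

*Classifiers.* A shattered set gives a $(d_0,1)$-cube. The upper bound is in Theorem 2.1. ∎

### 3.2. Maximum Margin Classification

Binary labels cannot be moved by a small amount. The hinge loss therefore needs a separate construction, which moves features across the margin.

**Theorem 3.2.** In the setting of Section 2.6, take the linear or Gaussian kernel on the unit sphere of $\ell_2$. If $R\ge16$ and $\varepsilon\le1$, then
$$\pi(\varepsilon)\ge\tfrac1{72}\min\{1,R\sqrt\varepsilon\}.$$
The same bound holds in the parameter model.

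**Proof.** For both kernels the feature map is 1-Lipschitz. As shown above, $F$ contains the linear functions with coefficient norm at most $R/2$. Let $m=\lceil8/\varepsilon\rceil\le9/\varepsilon$ and $\gamma=\min\{1,R/(4\sqrt m)\}$. Take orthonormal vectors $v_0,v_*,v_1,\dots,v_m$. For $0\le t\le2$, define
$$z_i^\pm(t)=\frac{4t}Rv_0+\sqrt{\frac12-\frac{16t^2}{R^2}}\;v_*\pm\frac{v_i}{\sqrt2}.$$
These curves lie on the sphere and have speed at most $4\sqrt2/R$.

For $\sigma\in\{\pm1\}^m$, the distribution $P_\sigma$ chooses $i$ uniformly and then outputs:

- $z_i^{\sigma_i}(1-\gamma)$ or $z_i^{-\sigma_i}(1+\gamma)$ with label $+1$, each with probability $1/3$;
- $z_i^+(1-\gamma)$ or $z_i^-(1-\gamma)$ with label $-1$, each with probability $1/6$.

The vector $\frac R4v_0+\sqrt2\gamma\sum_i\sigma_iv_i$ has norm at most $R/2$. Its linear function takes the value 1 on the positive points, and the values $1$ and $1-2\gamma$ on the negative points. Hence $\inf_FL_{P_\sigma}\le2/3-\gamma/3$.

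Flipping $\sigma_i$ moves two masses of size $1/(3m)$ along the curves $z_i^\pm$, each through a distance of at most $8\sqrt2\gamma/R$. Both discrepancies between neighboring distributions are therefore at most $8\gamma/m\le\gamma\varepsilon$. The outputs of a $(1/\varepsilon)$-Lipschitz rule on neighbors differ by at most $\gamma$.

For any predictor $f$, the inequality $(t)_+\ge t$ gives
$$L_{P_\sigma}(f)\ge\frac23-\frac1{6m}\sum_i\sigma_i\big[f(z_i^+(1-\gamma))-f(z_i^-(1-\gamma))\big].$$
Put $f=A(P_\sigma)$ and average over $\sigma$. Pairing neighbors in direction $i$ shows that the $i$th summand has mean at most $\gamma$. The average excess risk is thus at least $\gamma/6\ge\min\{1,R\sqrt\varepsilon\}/72$. ∎

The zero predictor has cost at most one. Together with Theorem 2.4, this shows that the price for these kernels is $\Theta(\min\{1,R\sqrt\varepsilon\})$ in both models.

### 3.3. A Learnable Class That Cannot Be Stabilized

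One might hope to replace the online quantities in Theorem 2.1 by statistical ones. This fails even qualitatively.

**Theorem 3.3.** There is a class of classifiers on a countable set, with VC dimension at most 15, for which $\pi(\varepsilon)=1$ for every $\varepsilon>0$. This is the cost of guessing labels at random.

**Proof.** *Construction.* Free groups are residually finite. So for each $m\ge2$ there is a finite group with generators $s_1,\dots,s_m$ whose Cayley graph is $2m$-regular and has girth greater than $8m$. Orient each edge from $u$ to $us_c$ and give it the color $c$. Every vertex has one incoming and one outgoing edge of each color. Let $X_m$ be the set of edges. For a vertex $v$, define the classifier $h_v$ by
$$h_v(e)=-1\iff\operatorname{dist}(v,\operatorname{head}e)<\min\{\operatorname{color}(e),\ \operatorname{dist}(v,\operatorname{tail}e)\}.$$
Let $X$ be the disjoint union of the sets $X_m$. Extend each $h_v$ by $+1$ outside its own graph, and let $F$ consist of all the $h_v$.

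*The price.* Apply Lemma 3.1 to the $m$th graph with $x_e=e$, $c_e=0$ and $\gamma=1$. Thus $P_u$ labels outgoing edges $+1$ and incoming edges $-1$. We count the errors of $h_v$ on the edges at $u$, in terms of $k=\operatorname{dist}(u,v)$.

- If $k=0$, there are no errors.
- If $1\le k\le m$, exactly one edge at $u$ leads closer to $v$, and all others lead farther away. Apart from that edge, $h_v$ errs exactly on the incoming edges of color at most $k$. If that edge is itself incoming with color at most $k$, it is also an error. So there are $k$ or $k+1$ errors.
- If $k>m$, then $h_v=+1$ on all edges at $u$, and there are $m$ errors.

The counts at adjacent vertices differ by at most two, and each error contributes $1/m$ to the risk. Classifiers from the other graphs have the same risk at all vertices. So adjacent distributions have discrepancy at most $2/m$, and $\pi(\varepsilon)\ge1-1/(m\varepsilon)$ for every $m$. The zero predictor gives $\pi(\varepsilon)\le1$.

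*The VC dimension.* Suppose that a set $E$ of 16 edges is shattered. Some $h_{v_0}$ equals $-1$ on $E$, so $E$ lies within distance $m$ of $v_0$. Any $v$ for which $h_v$ takes the value $-1$ somewhere on $E$ lies within distance $2m$ of $v_0$. By the girth bound, the ball of radius $2m$ around $v_0$ is a tree whose distances agree with those of the graph.

Let $T$ be the smallest subtree containing $E$. Mark the endpoints of the edges in $E$ and the vertices of degree at least three in $T$. There are at most 64 marked vertices. The vertices of $T$ split into at most 128 pieces, each a marked vertex or a maximal path of unmarked vertices.

Consider the vertices $v$ whose nearest point in $T$ lies in a given piece. Let $j$ be the position of that point along the piece, and let $k=\operatorname{dist}(v,T)$. For each $e\in E$, the piece determines which endpoint of $e$ is closer to $v$. Moreover, $\operatorname{dist}(v,\operatorname{head}e)=k\pm j+a_e$, where the sign and $a_e$ depend only on $e$ and the piece. So $h_v|_E$ is determined by the positions of $k+j$ and $k-j$ among 16 fixed thresholds. The total number of patterns is at most $1+128\cdot17^2<2^{16}$, a contradiction. ∎

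### 3.4. When Regularization Suffices

The mechanism used in [1, 2, 7] is to add a penalty to the risk. We now allow any penalty, ensembles of models, and a small correction of the output.

**Definition 3.1.** A rule $A$ is *$\delta$-regularized* if there is a function $\Omega$ from ensembles to $\mathbb R\cup\{\infty\}$ with the following property. For every $P$, the objective $\rho(L_P)+\Omega(\rho)$ has a finite minimum, attained at some $\rho_P$ such that
$$\rho_P(L_P)\le\inf_FL_P+\delta,\qquad\|A(P)-m_{\rho_P}\|_\infty\le\delta .$$

Ordinary penalized risk minimization is the case where $\Omega$ is finite only on point masses.

**Theorem 3.4.** In classification, the following are equivalent for $F\subset[-1,1]^X$.

1. $F$ is online learnable, that is, $r_n\to0$.
2. For every $\delta>0$, there are $\varepsilon>0$ and an $\varepsilon$-stable, $\delta$-regularized rule.

**Proof.** Assume 1 and take rule (2). With $\Psi$ as in the proof of Theorem 2.1, set $\Omega(\rho)=\sup_h[\Psi(h)-\rho(h)]$. Every ensemble satisfies $\rho(L_P)+\Omega(\rho)\ge\Psi(L_P)$. By (5), the ensemble constructed in that proof attains equality. Since $V_n\le r_n\to0$, we can choose $n$ and $B$ so that the bound in (7) is at most $\delta$. Taking $\eta=1/n$ makes the excess in (6) at most $\delta$. Any $\varepsilon<\eta$ works.

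Assume 2 with $\delta\le1$. By Lemma 2.1, the rule is $(1/\varepsilon)$-Lipschitz. The function $\Psi(g)=\inf_\rho[\rho(g)+\Omega(\rho)]$ is finite, concave and 1-Lipschitz, and $\rho_P$ is a supergradient at $L_P$.

Fix adaptively chosen points $x_t$ as in the definition of $r_n$. Let $P_0$ have a uniformly random label, and put
$$P_t=\frac1n\sum_{i\le t}\delta_{(x_i,\xi_i)}+\Big(1-\frac tn\Big)P_0,\qquad m_t=m_{\rho_{P_t}},\qquad v=\frac1n\sum_{t\le n}\xi_te_{x_t}.$$
On $F$ we have $L_{P_0}=1$ and $L_{P_n}=1-v$. Consecutive distributions have discrepancy at most $1/n$, so $\|m_t-m_{t-1}\|_\infty\le2\delta+1/(n\varepsilon)$. The supergradient inequality gives $\Psi(L_{P_{t-1}})-\Psi(L_{P_t})\le\xi_tm_t(x_t)/n$. Since $\mathbb E\,\xi_tm_{t-1}(x_t)=0$,
$$\mathbb E\,[\Psi(1)-\Psi(1-v)]\le2\delta+\frac1{n\varepsilon}.$$

For $0<s\le1$, let $\rho^s$ be the ensemble chosen for $sP_n+(1-s)P_0$, whose risk function is $1-sv$. Definition 3.1 and $|v|\le1$ give $\rho^s(v)\ge\sup v-\min\{2,\delta/s\}$. The derivative of $-\Psi(1-sv)$ equals $\rho^s(v)$ for almost every $s$. Integrating,
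$$\Psi(1)-\Psi(1-v)\ge\sup v-\delta\log(2e/\delta).$$
Hence $r_n\le2\delta+\delta\log(2e/\delta)+1/(n\varepsilon)$. Let $n\to\infty$ and then $\delta\to0$. ∎

Thresholds on the rationals have $r_n=1$, by binary search. So no penalty stabilizes linear classifiers without a margin, even in one dimension, whereas a norm bound suffices in infinite dimension. This gives a precise reason for the maximum margin strategy of [2].

The equivalence does not extend to all rules. For thresholds on a countable discrete subset of the line, consider
$$A(P)(x)=1-2\Big(1-\frac{\inf_{h\in F:\,h(x)=-1}L_P(h)-\inf_FL_P}{\delta}\Big)_+ .$$
This rule is $(4/\delta)$-Lipschitz. For a finite chain $h_1\le\dots\le h_N$, it is the mean of the distribution on indices with cumulative weights $(1-\min_{i\le j}\mathcal E_P(h_i)/\delta)_+$. That distribution charges only classifiers with excess risk below $\delta$. Exhausting the class by finite chains and using dominated convergence shows that the rule is $\delta$-accurate. Thus thresholds have $\pi(\varepsilon)\le4\varepsilon$.

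## 4. Conclusion

Sensitivity of prediction errors alone is enough for globally convergent retraining over every online learnable class. The accuracy lost is bounded by the average regret at horizon $1/\varepsilon$, up to a factor of three. This has the optimal order for kernel machines in high dimension and, up to logarithms, for norm-bounded networks. Online learnability is also necessary for stabilization by regularization, and finite VC dimension is not sufficient for any procedure.

Our rules need an upper bound on $\varepsilon$, and the general rule may be computationally expensive and may predict outside $F$. Two questions remain open. One is an efficient rule for neural networks. The other is a combinatorial description of all classes with $\pi(\varepsilon)\to0$, which must include thresholds and exclude the class of Theorem 3.3.
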